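# A Coin Flip Is Enough: A Short Proof of the Two-Environment Regret Theorem for Group-Blind Label Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a perfect detector of label errors still spend its correction budget badly? Anonymous (2027) gives an exact answer. For integers $B\ge2$ and $M\ge\max\{B+1,B(B-1)\}$, there are two classification environments, differing only in their hidden groups, on which the minimax regret in worst-group accuracy with $B$ label queries is $(M-B)/(2(M+B))$. We give a shorter proof of this theorem. Our environments have three features, five test points and two groups, and they turn verification into the game of matching pennies. A single linear identity then yields the oracle value, the lower bound and an optimal policy, which is one toss of a fair coin. The proof has no case analysis and holds for every integer $B\ge1$ and every real $M>B$.

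## 1 Introduction

Spending a verification budget can amount to calling a coin toss. Imagine two clusters of mislabeled examples and a budget that can repair only one. Repairing the right cluster raises worst-group accuracy by 90 percentage points (pp), and repairing the other raises it by 10 pp. Nothing observable says which is which. A fair coin earns 50 pp on average, so it loses 40 pp to an oracle that knows the groups, and no rule can guarantee a smaller expected loss.

Theorem 1 of Anonymous (2027) determines the minimax regret of group-blind verification on a specially built pair of environments. There the utility is the minimum of two affine functions of the query counts. The proof must therefore track which group is worst. It uses a case split and the hypothesis $M\ge B(B-1)$ to find the oracle value. For the upper bound it treats even and odd budgets separately and checks $B=2$ on its own. The theorem, however, asserts only that suitable environments exist. We choose them so that the coin-toss example is the whole problem.

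This note makes two contributions:

1. **A proof by reduction to matching pennies.** In our environments retraining has three possible outcomes, and one fixed group attains the worst accuracy under all of them. Every numerical claim of the theorem follows from one linear formula (Section 3 and Appendix A).
2. **A weaker hypothesis and a fixed dimension.** We need only $B\ge1$ and $M>B$. The model has three parameters for every budget, compared with $2B+3$ in the original construction.

## 2 Setting

We use the model of Anonymous (2027). An *environment* consists of a training set $(x_i,\tilde y_i)_{i=1}^N$ with true labels $y_i\in\{0,1\}$, a clean validation set, and a test distribution partitioned into latent groups.

**Retraining.** Verifying $Q\subseteq[N]$ produces labels $y_i^Q$, equal to $y_i$ for $i\in Q$ and to $\tilde y_i$ otherwise. Fix any $\lambda>0$. The retrained classifier is $f_Q(x)=\mathbf 1\{\theta^\top x>0\}$, where $\theta$ minimizes

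$$L_Q(\theta)=\frac1N\sum_{i=1}^N\Big[\log\big(1+e^{\theta^\top x_i}\big)-y_i^Q\,\theta^\top x_i\Big]+\frac\lambda2\|\theta\|_2^2. \tag{1}$$

This objective is strongly convex, so its global minimizer exists and is unique.

**Utility and regret.** In environment $w$, let $\mathrm{WGA}_w(f)$ be the smallest test accuracy of $f$ on a group. For a budget $B$, put

$$U_w(Q)=\mathrm{WGA}_w(f_Q)-\mathrm{WGA}_w(f_\varnothing),\qquad U_w^\star=\max_{|Q|\le B}U_w(Q),\qquad \mathrm{Reg}_w(Q)=U_w^\star-U_w(Q).$$

**Policies.** A *group-blind policy* $\pi$ verifies a set $Q_\pi$ of at most $B$ examples. It may randomize and may adapt to earlier answers. It sees the noisy training set, the validation set and, if desired, the test law of $(X,Y)$. It never sees group memberships or the index $w$. The class of these policies is $\Pi_B$.

## 3 Hidden Groups Can Turn Verification into Matching Pennies

The following statement contains Theorem 1 of Anonymous (2027), which assumes integers $B\ge2$ and $M\ge\max\{B+1,B(B-1)\}$.

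**Theorem 1 (Exact regret on two environments).** *Let $B\ge1$ be an integer and let $M>B$ be real. There are binary classification environments $w\in\{0,1\}$, both retrained by the unique minimizer of (1), with the following properties.*

*(a) They have the same noisy training set, clean validation set, test law of $(X,Y)$, answers to all label queries, and group proportions. Only the partition into groups depends on $w$.*

*(b) The oracle utilities are $U_0^\star=U_1^\star=M/(M+B)$.*

*(c) The minimax regret is*

$$\inf_{\pi\in\Pi_B}\ \max_{w\in\{0,1\}}\mathbb E\big[\mathrm{Reg}_w(Q_\pi)\big]=\frac{M-B}{2(M+B)}. \tag{2}$$

*(d) Equation (2) remains true when the policy is told in advance which training labels are corrupted.*

The complete proof is in Appendix A.

**Mechanism of the reduction.** Write $p=M/(M+B)$ and $q=B/(M+B)$. We build two clusters of $2B-1$ identical mislabeled examples. Logistic regression takes a majority vote within each cluster, so repairing one costs the entire budget. The worst group draws on both clusters, in the ratio $p:q$ in one environment and $q:p$ in the other. The utilities are therefore as follows.

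| Outcome of retraining | $U_0$ | $U_1$ |
|---|---|---|
| cluster 0 repaired | $p$ | $q$ |
| cluster 1 repaired | $q$ | $p$ |
| neither repaired | $0$ | $0$ |

The last row is dominated, and the first two form a matching-pennies game. A wrong guess costs $p-q$, so the minimax regret is $(p-q)/2$. For fixed $B$, this tends to 50 pp as $M\to\infty$.

**Why new environments are needed.** In the original environments, querying $k_j$ examples from block $j$ gives utility $\min\{k_w/B,\ (M+k_{1-w})/(M+B)\}$. If $M<B(B-1)$, the allocation $(k_w,k_{1-w})=(B-1,1)$ earns more than $M/(M+B)$. The quadratic hypothesis is thus essential to that construction. Our utility is linear in two binary variables, so the comparison between the two terms of the minimum never arises.

## 4 Related Work

**Budgeted label verification.** The theorem is due to Anonymous (2027), whose proof is the only earlier one we know. We keep four of its ideas: environments related by swapping two blocks of errors, orthogonal features analyzed through the derivative at zero, a heavy anchor that is always classified correctly, and adding the two regrets. Our changes are to make repair all-or-nothing and to mix both blocks into the worst group with weights $p$ and $q$. We use no lemma from that paper.

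**Decisions between indistinguishable worlds.** Adding the risks under two hypotheses is Le Cam's two-point method (see Yu, 1997), here with identical observation laws. The fair-coin solution of matching pennies is classical (von Neumann & Morgenstern, 1944). Manski (2007; 2009) shows that minimax regret favors splitting between two treatments when the data cannot rank them. Our last step is a symmetric instance of that phenomenon.

**Unidentified groups.** Kallus et al. (2022) study which fairness measures can be identified without observing the protected attribute. Lin et al. (2022) show that pooled data do not determine the invariant features when environment labels are missing. Both concern hidden structure that the observed distribution leaves undetermined, but neither treats a correction budget.

## 5 Discussion and Conclusion

The regret $(M-B)/(2(M+B))$ is half the price of one wrong guess, and environments built to display that guess give a short proof. Like the original theorem, this is an existence result. It does not say that a coin is a good policy on other data. Our environments also give no credit for a partial repair, which the original ones do. The theorem does not require such credit, and giving it up is what leaves only three outcomes to consider.

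## AI use statement

This note was written by an AI model. The proof has not been machine-checked and relies on no computation.

## A Two-Cluster Construction and Proof

Set $p=M/(M+B)$ and $q=B/(M+B)$, so that $p>q>0$ and $p+q=1$.

### A.1 Shared Data and Hidden Groups

Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. The test distribution gives the following five points probabilities proportional to their weights.

| $x$ | $e_0$ | $e_1$ | $2e_0$ | $2e_1$ | $e_2$ |
|---|---|---|---|---|---|
| true label | 1 | 1 | 1 | 1 | 0 |
| weight | $p$ | $p$ | $q$ | $q$ | $p/q$ |

The training set has $2B-1$ copies of each of $e_0,e_1,e_2$. Their true labels are those in the table, and all their observed labels are 0. The validation set is any fixed list of points from the table with their true labels.

In environment $w$, the two groups are $S_w=\{e_w,\,2e_{1-w}\}$ and its complement $T_w$. Their weights are $1$ and $1+p/q=1/q$ for both values of $w$. Nothing else depends on $w$, which proves (a).

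### A.2 Retraining, Utility, and the Oracle

Let $|Q|\le B$, and let $k_j$ count the copies of $e_j$ labeled 1 after verification. Then $k_0+k_1\le B$ and $k_2=0$. Objective (1) is a sum of strongly convex functions of the separate coordinates $\theta_j$, and the $j$th has derivative $(B-\tfrac12-k_j)/N$ at zero. Its minimizer is therefore positive exactly when $k_j\ge B$.

Write $r_j=\mathbf 1\{k_j\ge B\}$. The classifier $f_Q$ predicts $r_j$ at $e_j$ and $2e_j$ for $j=0,1$, and it is always correct at $e_2$. The budget forces $r_0+r_1\le1$.

The accuracy on $S_w$ is $p\,r_w+q\,r_{1-w}\le p$. The accuracy on $T_w$ is at least $(p/q)/(1/q)=p$, from $e_2$ alone. So $S_w$ always attains the worst accuracy. That accuracy is 0 for $Q=\varnothing$, and hence

$$U_w(Q)=p\,r_w+q\,r_{1-w}\le p. \tag{3}$$

Let $Q_j$ consist of $B$ copies of $e_j$. Then $U_w(Q_w)=p$ and $U_w(Q_{1-w})=q$. In particular $U_w^\star=p$, which proves (b).

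### A.3 Lower Bound and an Optimal Coin

Give the policy all true training labels in advance, so that it knows every corruption and the answer to every query. Its final set $Q_\pi$ is then a function of its own randomness and of data that do not depend on $w$. Thus $Q_\pi$ has the same law in both environments. By (3), every feasible $Q$ satisfies

$$\mathrm{Reg}_0(Q)+\mathrm{Reg}_1(Q)=2p-(r_0+r_1)\ge2p-1=p-q.$$

Taking expectations, one of the two expected regrets is at least $(p-q)/2$.

Conversely, choose $Q_0$ or $Q_1$ by a fair coin, which needs no side information. In either environment the regret is $0$ or $p-q$ with equal probability. The minimax regret is therefore

$$\frac{p-q}{2}=\frac{M-B}{2(M+B)},$$

with or without knowledge of the corruptions. This proves (c) and (d). $\qquad\blacksquare$

**Four groups from a label and an attribute.** The original environments have four groups, indexed by the class and a hidden binary attribute. The theorem does not ask for this, but the same proof provides it.

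Change the true and observed labels of $e_2$ to 1. Add two coordinates $e_3,e_4$, each with $2B-1$ correctly labeled negative training copies and test weight 1. Take the groups to be $S_w$, $T_w$ as before, together with $\{e_3\}$ and $\{e_4\}$, and let the attribute indicate $S_w\cup\{e_3\}$. Now $k_2=2B-1\ge B$ and $k_3=k_4=0$ for every $Q$, so $e_2,e_3,e_4$ are always classified correctly. Equation (3) and everything after it are unchanged.
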